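# Data-Consistent Inversion without Copulas: Unpaired Boundary Experiments Determine the Law of a Random Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

When the experiments in a stochastic inverse problem are performed on different specimens, each supplies a marginal distribution, and the copula linking them is never observed. We show that, for the Calderón problem in two and three dimensions, this does not obstruct identification. Let a conductivity or Schrödinger potential have an arbitrary law on a bounded, infinite-dimensional class, and suppose that each specimen receives one boundary load and returns one sensor reading. We prove that the separate distributions of these readings determine the law of the coefficient. The analogous statement is false for a four-node resistor network, although paired measurements determine every such network. The proof uses a Kac–Rice identity to change the Green function of the problem without pairing any measurements. The change produces a Fredholm determinant, whose asymptotics yield a Laplace transform of the unknown law, up to a fixed weight. As a consequence, progressively enriched data-consistent solutions converge to the data-generating distribution in Kullback–Leibler divergence, and the remaining copula discrepancy tends to zero.

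## 1 Introduction

A stochastic inverse problem asks for the distribution of a model parameter across a population, given the distribution of a model output. Data-consistent inversion (DCI) solves it by reweighting an initial measure [1], and related methods learn the law of a PDE coefficient from a collection of physical systems [2]. If several outputs are measured asynchronously, only their separate distributions are known. This is the generalized stochastic inverse problem (GSIP) treated by iterative DCI (iDCI) [3].

Butler, Jiang, Silva, Hakula and Wildey [4] showed that the gap between iDCI and joint DCI is a divergence between copulas. Closing it by a copula transformation requires paired measurements, which are unavailable across the separate load experiments in their computational mechanics example. They name campaigns that lose little information without pairing as a goal for future work. Their convergence theorem for enriched feasible sets leaves open whether the limit is the true distribution.

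We settle this question for the standard model of a load–response experiment, the Calderón problem. A single coefficient is determined by its Dirichlet-to-Neumann (DN) map [5, 6, 7]. If it is known near the boundary, partial data suffice [8]. For random coefficients, Cârstea [9] observes that the *joint* law of the whole DN map therefore determines the law of the coefficient. He also shows that the mean and covariance of the DN map need not determine even the mean potential. Joint laws are likewise assumed for random obstacles in [10], while [11] treats a single realization of a structured Gaussian potential. Identification of an individual coefficient from few random measurements is studied in [12, 13]. We know of no earlier uniqueness theorem for general laws in which each specimen is loaded only once.

The difficulty is that the reconstruction methods of Nachman and Novikov [14, 15] use loads that depend on the coefficient. Finding the right load requires solving an equation that involves the whole DN map of the same specimen. We instead integrate over all loads and let a delta function select the right one for each specimen, as in the Kac–Rice formula [16]. The Jacobian of this selection biases the population, and we compute the bias asymptotically.

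Our contributions are:

- uniqueness of the law of a conductivity or potential from unpaired scalar measurements, with no independence or parametric assumption (Theorem 2.1);
- an exact identity that transfers unpaired information from one Green function to another (Theorem 3.1);
- convergence of progressively enriched GSIP solutions to the data-generating distribution, with no copula transformation (Theorem 6.1).

Section 2 defines the problem and states the uniqueness theorem. Section 3 proves the transfer identity, and Section 4 analyzes its determinant. Section 5 completes the proof of uniqueness. Section 6 gives the consequences for iDCI, and Section 7 discusses limitations and open questions.

## 2 Background on Unpaired Boundary Experiments

### 2.1 Notation, Terminology, and Problem Definitions

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded, open and connected, with smooth boundary. The pairing $\langle u,v\rangle=\int uv$ is always bilinear. The DN maps are
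$$
\mathcal N_qf=\partial_nu\ \text{ for }(-\Delta+q)u=0,\qquad
\mathcal N_\sigma f=\sigma\partial_nu\ \text{ for }\nabla\cdot(\sigma\nabla u)=0,
$$
where $u|_{\partial\Omega}=f$. We write $\mathcal N_0$ for the DN map of the Laplacian.

Fix $M>1$, nonempty open sets $\Gamma_1,\Gamma_2\subset\partial\Omega$, and an open set $B$ with $\overline B\subset\Omega$ and $\Omega\setminus\overline B$ connected. The parameter space $\Lambda$ is one of the following.

- **(M1)** A weak-* compact set of real potentials in $L^\infty(B)$, extended by zero, for none of which $0$ is a Dirichlet eigenvalue. An example is $\{0\le q\le M\}$.
- **(M2)** The conductivities with $\sigma\ge 1/M$, $\|\sigma\|_{W^{2,\infty}(\Omega)}\le M$, and $\sigma=1$ outside $B$.
- **(M3)** The conductivities with $\sigma\ge1/M$ and $\|\sigma\|_{W^{3,\infty}(\Omega)}\le M$. Here nothing is known near the boundary, and we take $\Gamma_1=\Gamma_2=\partial\Omega$.

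With the weak-* topology in (M1) and the uniform topology otherwise, $\Lambda$ is compact and metrizable.

An *experiment* is a pair $(f,g)$ in the real space $\mathcal X=C_c^\infty(\Gamma_1)\times C_c^\infty(\Gamma_2)$, which carries the $H^{1/2}\times H^{1/2}$ norm. It applies the load $f$ and reads the sensor $g$, so its quantity of interest (QoI) is the scalar
$$
\phi_{f,g}(\lambda)=\langle\mathcal N_\lambda f,g\rangle,\qquad\lambda\in\Lambda .
$$
The *unpaired data* of a Borel probability measure $P$ on $\Lambda$ are the one-dimensional distributions $P\circ\phi_{f,g}^{-1}$.

### 2.2 Why Deterministic Uniqueness Is Not Enough

Two examples rule out the obvious reductions to known results.

**Example 2.1 (One load does not identify a specimen).** Let $M/3\le q\le 2M/3$ on $B$, and let $u$ be the solution for a load $f\ne0$. Take a nonzero smooth $\chi$ supported in a ball of $B$ on which $u$ does not vanish. On that ball, replace $q$ by
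$$
q'=q+\epsilon\,\frac{\Delta\chi-q\chi}{u+\epsilon\chi}.
$$
For small $\epsilon\neq0$, we have $q'\neq q$ and $0\le q'\le M$. The solution for $q'$ is $u+\epsilon\chi$, so $\mathcal N_{q'}f=\mathcal N_qf$.

**Example 2.2 (Unpaired uniqueness fails for networks).** Consider the complete resistor network on four nodes, one of them grounded. Its symmetric $3\times3$ response matrix $A$ determines the six conductances and ranges over an open set. Write $g^TAf=\sum_{i\le j}s_{ij}A_{ij}$.

Let $p(s)$ be the determinant of the symmetric matrix with diagonal entries $2s_{ii}$ and off-diagonal entries $s_{ij}$. This matrix equals $fg^T+gf^T$, so $p(s)=0$. Let $\rho$ be a smooth density for $A$, and let $\chi\ne0$ be smooth and compactly supported where $\rho>0$. For small $\epsilon\ne0$, the function $\rho+\epsilon\,p(\partial)\chi$ is a different probability density with the same Fourier transform on $\{p=0\}$. The two populations thus give the same law of $g^TAf$ for every $f$ and $g$. This is the familiar failure of the Cramér–Wold theorem on an algebraic hypersurface [17].

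### 2.3 Uniqueness for the GSIP

**Theorem 2.1 (Unpaired experiments determine the law).** *Let $\Lambda$ be as in (M1), (M2) or (M3), and let $\mathcal O\subset\mathcal X$ be nonempty and open. If Borel probability measures $P,P'$ on $\Lambda$ satisfy*
$$
P\circ\phi_{f,g}^{-1}=P'\circ\phi_{f,g}^{-1}\qquad\text{for all }(f,g)\in\mathcal O,
$$
*then $P=P'$.*

In particular, the marginals determine every cross-experiment copula. The experiments may all be arbitrarily close to one nominal experiment. For Dirac measures, the theorem reduces to classical uniqueness in these classes, which the proof does not assume.

## 3 Changing the Green Function without Paired Data

In Sections 3 and 4, $B$ is any bounded open subset of $\mathbb R^d$, and $\Lambda$ is a weak-* compact set of real functions in $L^\infty(B)$. We identify $q\in\Lambda$ with its multiplication operator. Let $\mathcal H$ be the closure in $L^2(B)$ of the real functions harmonic near $\overline B$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$.

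### 3.1 Determinants and Null Measures

We use the regularized determinant of Hilbert–Schmidt (HS) operators [18, Chapter 9]. The map $A\mapsto\det_2(I+A)$ is Lipschitz on HS-bounded sets and invariant under similarity. It equals $\det(I+A)e^{-\operatorname{tr}A}$ when $A$ is trace class, and
$$
\det\nolimits_2\big((I+A)(I+C)\big)=\det\nolimits_2(I+A)\det\nolimits_2(I+C)\,e^{-\operatorname{tr}(AC)}.\tag{1}
$$

Call a real HS operator $G$ on $L^2(B)$ *admissible* if $I+Gq$ has an inverse that is bounded uniformly over $q\in\Lambda$. For such $G$, set
$$
T_G(q)=q(I+Gq)^{-1},\qquad w_G(q)=|\det\nolimits_2(I+Gq)|^{-1}.
$$
Applying (1) to $I+Gq$ and its inverse shows that $w_G$ is bounded above and away from zero. We will also use the following stability property.

**(S)** If real operators $G_n$ converge in HS norm to an admissible $G$, then $G_n$ is admissible for large $n$, and $T_{G_n}\to T_G$ and $w_{G_n}\to w_G$ uniformly on $\Lambda$.

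The function $w_G$ and the matrix elements of $T_G$ are continuous in the $L^2$ norm of $q$. They are Borel on $\Lambda$ because the weak and norm topologies of $L^2(B)$ have the same Borel sets.

**Definition 3.1.** A finite signed measure $\nu$ on $\Lambda$ is *$G$-null* if
$$
\int_\Lambda\langle T_G(q)u,v\rangle^m\,w_G(q)\,d\nu(q)=0\qquad\text{for all }u,v\in\mathcal H\text{ and }m=0,1,2,\ldots\tag{2}
$$

The left side of (2) is polynomial in $u$ and $v$. Hence (2) extends to $u,v\in\mathcal H+i\mathcal H$, and summing the exponential series gives
$$
\int_\Lambda e^{\langle T_G(q)u,v\rangle}\,w_G(q)\,d\nu(q)=0,\qquad u,v\in\mathcal H+i\mathcal H.\tag{3}
$$

### 3.2 A Kac–Rice Transformation

Determinant identities relating different boundary conditions are known for a single potential [19]. In the next result, the determinant arises as the Jacobian for selecting a load separately for each member of a population.

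**Theorem 3.1 (Change of Green operator).** *Let $G$ and $G'=G+H$ be admissible, where $H=\Pi H\Pi$ is trace class. If $\nu$ is $G$-null, then $e^{-\operatorname{tr}(Hq)}\nu$ is $G'$-null.*

*Proof.* By (S) and approximation in trace norm, we may assume that
$$
H=\sum_{j=1}^n\langle\,\cdot\,,v_j\rangle u_j,\qquad u_j,v_j\in\mathcal H.
$$
Write $T=T_G(q)$ and $\mu=w_G\nu$. Fix $u,v\in\mathcal H$ and $m\ge0$. For $c\in\mathbb R^n$, define
$$
u_c=u+\sum_jc_ju_j,\qquad F_q(c)=\big(c_j+\langle Tu_c,v_j\rangle\big)_{j=1}^n .
$$

For fixed $c$, consider the bounded vector
$$
\big(\langle Tu_c,v\rangle,\langle Tu_c,v_1\rangle,\ldots,\langle Tu_c,v_n\rangle\big).
$$
By (2), every power of every linear form in this vector has zero $\mu$-integral. Such powers span the polynomials, so every continuous function of the vector has zero integral. In particular, for a compactly supported approximate identity $\rho_\epsilon$ on $\mathbb R^n$,
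$$
\int_\Lambda\rho_\epsilon(F_q(c))\,\langle Tu_c,v\rangle^m\,d\mu(q)=0\qquad\text{for every }c.\tag{4}
$$

The map $F_q$ is affine, and its linear part has determinant $\kappa(q)=\det(I+HT)$. Since
$$
(I+HT)(I+Gq)=I+G'q,\tag{5}
$$
identity (1) gives
$$
|\kappa(q)|^{-1}w_G(q)=e^{-\operatorname{tr}(Hq)}w_{G'}(q).\tag{6}
$$
Thus $|\kappa|$ is bounded away from zero, and the linear part of $F_q$ has a uniformly bounded inverse. The unique zero $c(q)$ of $F_q$ satisfies $(I+HT)u_{c(q)}=u$. By (5),
$$
Tu_{c(q)}=q(I+G'q)^{-1}u=T_{G'}(q)u .
$$

Integrate (4) over $c$. Its integrand vanishes outside a bounded set of $c$ that is independent of $q$, so we may exchange the integrals. Substituting $z=F_q(c)$ and letting $\epsilon\to0$ yields
$$
\int_\Lambda\langle T_{G'}(q)u,v\rangle^m\,|\kappa(q)|^{-1}\,d\mu(q)=0 .
$$
By (6), this is the claim. ∎

Each identity (4) involves only one load. The proof uses no path of operators from $G$ to $G'$, so exceptional points between them cause no difficulty.

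## 4 Asymptotics of the Determinant Weight

Let $E$ be the standard fundamental solution of $-\Delta$. A *Green function* is a real kernel
$$
G(x,y)=E(x-y)+R(x,y),
$$
where $R$ is smooth near $\overline B\times\overline B$ and harmonic in each variable. We write $h_G(x)=R(x,x)$. Since $d\le3$, every Green function defines an HS operator on $L^2(B)$.

The difference $H$ of two Green functions satisfies $H=\Pi H\Pi$, because $H$ and its transpose map into $\mathcal H$. Expanding a smooth cutoff of its kernel in a Fourier series shows that $H$ is trace class, with $\operatorname{tr}(Hq)=\int_BH(x,x)q(x)\,dx$.

**Theorem 4.1 (Null measures vanish).** *Admissible Green functions exist. If $\nu$ is $G$-null for one admissible Green function $G$, then $\nu=0$.*

Replace $\nu$ by $e^{\langle h_G,q\rangle}\nu$. By Theorem 3.1 and (3), we then have
$$
\int_\Lambda\exp\Big(\langle T_{G'}(q)u,v\rangle-\langle h_{G'},q\rangle\Big)\,w_{G'}(q)\,d\nu(q)=0\tag{7}
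$$
for every admissible Green function $G'$ and all $u,v\in\mathcal H+i\mathcal H$.

In each dimension we construct admissible Green functions for which $w_{G'}\to1$. The diagonal $h_{G'}$ diverges by a constant, and we choose $u$ and $v$ to cancel that divergence. What remains is a Laplace transform.

### 4.1 Two Dimensions

Identify $\mathbb R^2$ with $\mathbb C$. Fix a real $\chi\in C_c^\infty(\mathbb C)$ equal to $1$ near $\overline B$. Let $\Phi$ be a polynomial with
$$
\Phi'(z)=\prod_{j=1}^N(z-a_j),
$$
where $N\ge0$ and the $a_j$ are distinct, and put $\psi=\operatorname{Im}\Phi$. For $\tau\ge0$, define
$$
k_\tau(x,y)=\frac1{4\pi^2}\int_{\mathbb C}\frac{\chi(z)e^{-2i\tau\psi(z)}}{(x-z)\,\overline{(y-z)}}\,dA(z),
\qquad
G_\tau(x,y)=\operatorname{Re}\Big[e^{\tau\Phi(x)}k_\tau(x,y)e^{-\tau\overline{\Phi(y)}}\Big].
$$
The bracket is a Green kernel of the type introduced by Bukhgeim [7]; see also [20]. Using $\bar\partial(\pi z)^{-1}=\partial(\pi\bar z)^{-1}=\delta$ gives
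$$
-\Delta_xG_\tau=-\Delta_yG_\tau=\delta(x-y)
$$
near $\overline B\times\overline B$. By Weyl's lemma, $G_\tau$ is a Green function.

**Lemma 4.1.** *Let $A_\tau=e^{-\tau\Phi}G_\tau e^{\tau\Phi}$. As $\tau\to\infty$, we have $\|A_\tau\|=O(\tau^{-1/3})$ and $\|A_\tau\|_{\rm HS}\to0$. Moreover,*
$$
h_{G_\tau}=-\frac1{2\pi}\log\big(\tau|\Phi'|\big)+b_0+o(1)\quad\text{in }L^1(B),\tag{8}
$$
*where $b_0$ is bounded and independent of $\Phi$.*

*Proof.* Let $Z_\delta$ be the $\delta$-neighborhood of $\{a_j\}$. Cut off smoothly inside $Z_\delta$, and integrate by parts elsewhere using $\partial e^{2i\tau\psi}=\tau\Phi'e^{2i\tau\psi}$. For $0<\delta<1$ and $F$ supported in $\operatorname{supp}\chi$, this gives
$$
\Big|\int e^{\pm2i\tau\psi}F\,dA\Big|\le\int_{Z_\delta}|F|\,dA+\frac{C}{\tau\delta^2}\|F\|_{BV}.\tag{9}
$$

The Cauchy transform and its conjugate map $L^2(B)$ boundedly into $H^1_{\rm loc}\subset L^4_{\rm loc}$. Therefore $\langle k_\tau u,v\rangle=\int e^{-2i\tau\psi}F\,dA$, where
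$$
\|F\|_{L^2}+\|F\|_{W^{1,1}}\le C\|u\|\,\|v\|.
$$
Taking $\delta=\tau^{-1/3}$ in (9) gives $\|k_\tau\|=O(\tau^{-1/3})$.

By (9) and density, $\int e^{-2i\tau\psi}F\,dA\to0$ for every integrable $F$ supported in $\operatorname{supp}\chi$. Hence $k_\tau(x,y)\to0$ for $x\ne y$. Since $|k_\tau(x,y)|\le C(1+|\log|x-y||)$, dominated convergence gives $\|k_\tau\|_{\rm HS}\to0$. The kernel of $A_\tau$ is the average of $k_\tau$ and $\overline{k_\tau}$, each multiplied by unimodular functions of $x$ and of $y$. This proves both norm statements.

For (8), subtract the kernel at $\tau=0$ and let $y\to x$. The integrand of the difference is $O(|x-z|^{-1}+|y-z|^{-1})$, so the limit passes under the integral:
$$
h_{G_\tau}(x)=h_{G_0}(x)-\frac1{4\pi^2}\int\chi(z)\,\frac{1-\cos\big(2\tau(\psi(z)-\psi(x))\big)}{|z-x|^2}\,dA(z).\tag{10}
$$
Split this integral at $|z-x|=r:=\tau^{-2/3}$.

In the inner disc, linearizing $\psi$ changes the integral by $O(\tau r^2)=o(1)$. Put $s=2\tau r|\Phi'(x)|$. The linearized integral is
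$$
2\pi\int_0^s\frac{1-J_0(t)}t\,dt=2\pi\Big(\log s+c_0+\int_s^\infty\frac{J_0(t)}t\,dt\Big),
$$
where $J_0$ is the Bessel function and $c_0$ is an absolute constant. The last integral tends to zero for $x\notin\{a_j\}$ and is dominated by $C+|\log|\Phi'(x)||$. It therefore tends to zero in $L^1(B)$.

Outside the disc, the nonoscillatory part equals $2\pi\log(1/r)+c_1(x)$, with $c_1$ bounded and independent of $r$ and $\Phi$. For the oscillatory part, apply (9) to
$$
F(z)=\chi(z)\mathbf 1_{|z-x|>r}|z-x|^{-2},\qquad\|F\|_{BV}\le C/r.
$$
After integration over $x\in B$, the resulting bound is $C\delta^2\log\tau+C\tau^{-1/3}\delta^{-2}$. This tends to zero for $\delta=\tau^{-1/12}$. Adding the pieces in (10) proves (8). ∎

*Proof of Theorem 4.1 for $d=2$.* The operator $I+G_\tau q$ is similar to $I+A_\tau q$ through a multiplier independent of $q$. Thus $G_\tau$ is admissible for large $\tau$, and $w_{G_\tau}\to1$ uniformly. Choose
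$$
u=e^{\tau\Phi},\qquad v=-\frac{\log\tau}{2\pi}e^{-\tau\Phi}.
$$
Uniformly in $q$,
$$
\langle T_{G_\tau}u,v\rangle=-\frac{\log\tau}{2\pi}\big\langle q(I+A_\tau q)^{-1}1,1\big\rangle=-\frac{\log\tau}{2\pi}\int_Bq+o(1).
$$
This cancels the divergent term coming from (8). In the limit, (7) becomes
$$
\int_\Lambda\prod_{j=1}^Ne_{a_j}(q)\;e^{-\langle b_0,q\rangle}\,d\nu(q)=0,
\qquad
e_a(q):=\exp\Big(\frac1{2\pi}\int_B\log|x-a|\,q(x)\,dx\Big).
$$
By continuity, the $a_j$ may also coincide.

The functions $e_a$ are weak-* continuous. They separate points of $\Lambda$ because $\Delta_a\log e_a(q)=q$. By the Stone–Weierstrass theorem, their finite products span a dense subspace of $C(\Lambda)$. Hence $e^{-\langle b_0,q\rangle}\nu=0$, and so $\nu=0$. ∎

### 4.2 Three Dimensions

Write $x=(x_1,x')$, $\omega(\theta)=(\cos\theta,\sin\theta)$ and $\zeta(s,\theta)=s(1,i\omega(\theta))$. Every function $e^{\pm\zeta(s,\theta)\cdot x}$ is harmonic. We use Faddeev's Green function [21] in the form
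$$
G_\tau(x,y)=\frac1{4\pi|x-y|}-\frac1{8\pi^2}\int_0^\tau\!\!\int_0^{2\pi}e^{\zeta(s,\theta)\cdot(x-y)}\,d\theta\,ds .
$$
It is real, and $h_{G_\tau}=-\tau/(4\pi)$. Set $\zeta_0=\zeta(\tau,0)$.

**Lemma 4.2.** *The operator $A_\tau=e^{-\zeta_0\cdot x}G_\tau e^{\zeta_0\cdot x}$ on $L^2(B)$ satisfies $\|A_\tau\|=O(\tau^{-1})$ and $\|A_\tau\|_{\rm HS}\to0$.*

*Proof.* Up to unimodular factors, $A_\tau$ has the convolution kernel $e^{-\tau(x_1-y_1)}G_\tau(x,y)$. With $t=x_1-y_1$, its Fourier transform in the other two variables is
$$
m(t,\eta)=\frac{e^{-\tau t}}{2|\eta|}\Big(e^{-|\eta||t|}-\mathbf 1_{|\eta|<\tau}\,e^{|\eta|t}\Big).
$$
For $|\eta|<\tau$, this vanishes when $t\le0$, and for $t>0$ its modulus is at most $e^{-(\tau-|\eta|)t}\min\{t,1/(2|\eta|)\}$. Considering separately $|\eta|<\tau/2$, $\tau/2\le|\eta|<\tau$ and $|\eta|\ge\tau$ gives
$$
|m(t,\eta)|\le\frac{2}{\max\{\tau,|\eta|\}}\,e^{-||\eta|-\tau|\,|t|/4}.
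$$
Since $t$ ranges over a bounded interval, Plancherel's theorem gives $\|A_\tau\|\le C/\tau$ and
$$
\|A_\tau\|_{\rm HS}^2\le C\int_0^\infty\frac{s\,ds}{\max\{\tau,s\}^2\,(1+|s-\tau|)}=O\Big(\frac{\log\tau}\tau\Big).\qquad∎
$$

The diagonal of $G_\tau$ is constant, so we perturb it. For $\alpha,\beta\in\mathbb R$ and complex-valued $b\in C_c^\infty((0,\pi))$, define
$$
H_\tau(x,y)=\operatorname{Re}\int b(\theta)\,e^{\zeta(\tau+\alpha,\,\theta+\beta/\tau)\cdot x-\zeta(\tau,\theta)\cdot y}\,d\theta .\tag{11}
$$
This kernel is harmonic in each variable. Its diagonal converges uniformly on $B$ to
$$
\ell(x)=\operatorname{Re}\int b(\theta)\,e^{\alpha x_1+i(\alpha\omega(\theta)+\beta\dot\omega(\theta))\cdot x'}\,d\theta .\tag{12}
$$
Similar attenuated exponentials occur in the method of limiting Carleman weights [22]. Let $\mathcal L$ be the real vector space of finite sums of functions (12).

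**Lemma 4.3.** *The operator $D_\tau=e^{-\zeta_0\cdot x}H_\tau e^{\zeta_0\cdot x}$ satisfies $\|D_\tau\|=O(\tau^{-1})$ and $\|D_\tau\|_{\rm HS}\to0$, and $\tau D_\tau\to0$ strongly. The only real $q\in L^\infty(B)$ orthogonal to $\mathcal L$ is zero.*

*Proof.* Define $\mathcal E_s:L^2(\mathbb R/2\pi\mathbb Z)\to L^2(B)$ by $\mathcal E_sa=\int a(\theta)e^{is\omega(\theta)\cdot x'}d\theta$. Its HS norm is bounded. Choose a smooth compactly supported $\rho(x')\ge0$ that is at least $1$ on the projection of $B$. The Schur test for the kernel $\widehat\rho\big(s(\omega(\theta)-\omega(\theta'))\big)$ gives $\|\mathcal E_s\|^2\le C/s$.

The operator $e^{-\tau x_1}H_\tau e^{\tau x_1}$ is the real part of $e^{\alpha x_1}\mathcal E_{\tau+\alpha}\,S\,b\,\mathcal E_\tau^*$, where $S$ is a translation in $\theta$. Hence $\|D_\tau\|\le C/\tau$ and $\|D_\tau\|_{\rm HS}\le C\tau^{-1/2}$.

On the support of $b$, both $\omega(\theta)$ and $-\omega(\theta)$ stay away from $\omega(0)$. For $z\in C_c^\infty(B)$, the integrals $\int e^{i\tau(\omega(0)\mp\omega(\theta))\cdot y'}z(y)\,dy$ therefore decay faster than any power of $\tau$, uniformly in $\theta$. So $\tau D_\tau z\to0$, and the norm bound extends this to all $z\in L^2(B)$.

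Finally, suppose $q\perp\mathcal L$. Varying the complex amplitude $b$ shows that
$$
\int_Bq(x)e^{\alpha x_1+i\eta\cdot x'}dx=0\qquad\text{whenever }\eta=\alpha\omega(\theta)+\beta\dot\omega(\theta),\ 0<\theta<\pi.
$$
The map $(\alpha,\beta,\theta)\mapsto(\alpha,\eta)$ has Jacobian $\pm\beta$, so its image contains an open subset of $\mathbb R^3$. The integral is entire in $(\alpha,\eta)$ and hence vanishes identically. Thus $q=0$. ∎

*Proof of Theorem 4.1 for $d=3$.* By Lemma 4.2, there is a sequence $\tau\to\infty$ along which $\tau A_\tau$ converges in the weak operator topology to a bounded operator $K$. Fix this sequence.

Given $\ell\in\mathcal L$, let $H_\tau$ be the corresponding finite sum of kernels (11), and let $G'=G_\tau+H_\tau$. By Lemmas 4.2 and 4.3, $G'$ is admissible for large $\tau$ and $w_{G'}\to1$ uniformly. Also,
$$
h_{G'}=-\frac{\tau}{4\pi}+\ell+o(1).
$$
Choose $u=e^{\zeta_0\cdot x}$ and $v=-\frac{\tau}{4\pi}e^{-\zeta_0\cdot x}$. The Neumann series gives, uniformly in $q$,
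$$
\langle T_{G'}u,v\rangle=-\frac\tau{4\pi}\int_Bq+\frac\tau{4\pi}\big\langle(A_\tau+D_\tau)q,q\big\rangle+O(\tau^{-1}).
$$
The exponent in (7) is therefore uniformly bounded and converges for each $q$. Dominated convergence yields
$$
\int_\Lambda e^{-\langle\ell,q\rangle}\,e^{\langle Kq,q\rangle/(4\pi)}\,d\nu(q)=0\qquad\text{for all }\ell\in\mathcal L .
$$

The second exponential is bounded, Borel, nowhere zero, and independent of $\ell$. The functions $e^{-\langle\ell,q\rangle}$ span a unital subalgebra of $C(\Lambda)$, which separates points by Lemma 4.3. The Stone–Weierstrass theorem gives $\nu=0$. ∎

## 5 Proof of the Uniqueness Theorem

Each moment $\int\phi_{f,g}^m\,d(P-P')$ is a polynomial along every line in $\mathcal X$. It vanishes on $\mathcal O$, and hence on $\mathcal X$. Since the QoIs are bounded on $\Lambda$, we may assume $\mathcal O=\mathcal X$.

### 5.1 Coefficients Known near the Boundary

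Let $G_\Omega$ be the Dirichlet Green operator of $-\Delta$ in $\Omega$, restricted to $L^2(B)$. Let $u_f$ be the harmonic extension of $f$.

**Lemma 5.1.** *In case (M1), the operator $G_\Omega$ is admissible, each $\phi_{f,g}$ is continuous, and*
$$
\big\langle(\mathcal N_q-\mathcal N_0)f,g\big\rangle=\langle T_{G_\Omega}(q)u_f,u_g\rangle .\tag{13}
$$
*The same statements hold with $B=\Omega$.*

*Proof.* The eigenvalue assumption and the Fredholm alternative show that $I+G_\Omega q$ is invertible. The solution with load $f$ equals $(I+G_\Omega q)^{-1}u_f$ on $B$, and Green's formula gives (13).

Suppose $q_n\to q$ weak-*, the sequence $z_n$ is bounded in $L^2(B)$, and $(I+G_\Omega q_n)z_n\to z_*$. Since $G_\Omega$ is compact, $z_n$ is relatively compact. Each of its limit points solves $(I+G_\Omega q)z=z_*$. Taking $\|z_n\|=1$ and $z_*=0$ proves admissibility by contradiction. Taking $z_*=u_f$ then proves continuity. ∎

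*Proof of Theorem 2.1 for (M1) and (M2).* As in [8], the functions $u_f|_B$ with $f\in C_c^\infty(\Gamma_j)$ are dense in $\mathcal H$. Indeed, let $z\in L^2(B)$ be orthogonal to all of them, and solve $-\Delta y=z$ in $\Omega$ with $y|_{\partial\Omega}=0$. Then $y$ has zero Cauchy data on $\Gamma_j$. By unique continuation it vanishes on $\Omega\setminus\overline B$, and integration by parts gives $z\perp\mathcal H$.

In case (M1), identity (13) now shows that $(P-P')/w_{G_\Omega}$ is $G_\Omega$-null. Since $\overline B\subset\Omega$, the kernel $G_\Omega$ is a Green function in the sense of Section 4. Theorem 4.1 gives $P=P'$.

In case (M2), put $q_\sigma=\Delta\sqrt\sigma/\sqrt\sigma$. The substitution $u\mapsto\sqrt\sigma\,u$ shows that $0$ is not a Dirichlet eigenvalue for $q_\sigma$ and that $\mathcal N_\sigma=\mathcal N_{q_\sigma}$. The map $\sigma\mapsto q_\sigma$ is continuous into the weak-* topology. It is injective because $\sqrt\sigma$ is the solution for $q_\sigma$ with boundary value $1$. Its image is therefore a homeomorphic copy of $\Lambda$ of type (M1). ∎

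### 5.2 Conductivities Unknown up to the Boundary

Boundary values can be found with oscillatory loads, as in the deterministic theory [23]. Such a load can be added to any other load, which allows us to condition on those values.

**Lemma 5.2 (Conditioning on boundary values).** *Let $A(\lambda)$ be a weakly measurable family of real bounded operators on $L^2(\partial\Omega)$. Suppose $A(\lambda)$ is the sum of a compact operator and multiplication by $a(\lambda)$, where $a:\Lambda\to C(\partial\Omega)$ is Borel. Assume that $\langle Af,g\rangle$ has the same law under $P$ and $P'$ for all real $f,g\in L^2(\partial\Omega)$. Then $a$ has the same law under $P$ and $P'$. For almost every value of $a$, the two conditional measures satisfy the same assumption.*

*Proof.* Choose $\pm1$-valued functions $r_n$ tending weakly to zero in $L^2(\partial\Omega)$. For $\chi\in C(\partial\Omega)$ and every $\lambda$,
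$$
\big\langle A(f+r_n),\,g+\chi r_n\big\rangle\longrightarrow\langle Af,g\rangle+\int_{\partial\Omega}a\chi .
$$
The limit has the same law under $P$ and $P'$. Scaling $f$ and varying $\chi$, the Cramér–Wold theorem shows that the pair $(\langle Af,g\rangle,a)$ has the same law under both measures. Disintegrate over $a$ for a countable dense set of pairs $(f,g)$, and extend by continuity. ∎

*Proof of Theorem 2.1 for (M3).* Write $q=q_\sigma$, $s=\sqrt\sigma|_{\partial\Omega}$ and $\gamma=\partial_n\sqrt\sigma/\sqrt\sigma$. The potentials $q$ are uniformly Lipschitz, and
$$
\mathcal N_\sigma=s(\mathcal N_q-\gamma)s .
$$

**Step 1: Fixing the boundary values.** Let $J=(I+\mathcal N_0)^{1/2}$, and let $\mathcal P:H^{-1/2}(\partial\Omega)\to L^2(\Omega)$ denote harmonic extension. By (13), $\mathcal N_q-\mathcal N_0=\mathcal P^*T_{G_\Omega}\mathcal P$, and $T_{G_\Omega}-q$ is compact.

We use two standard facts [24]. The operator $\mathcal N_0$ is pseudodifferential with principal symbol $|\xi|$. For smooth $q$, the operator $\mathcal P^*q\mathcal P$ is pseudodifferential of order $-1$, with principal symbol $q|_{\partial\Omega}/(2|\xi|)$. Approximating $s$ in $C^1$ and $q$ uniformly by smooth functions, we obtain, modulo compact operators on $L^2(\partial\Omega)$,
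$$
J^{-1}\mathcal N_\sigma J^{-1}\equiv s^2,\qquad
\mathcal N_q-\gamma-\mathcal N_0\equiv-\gamma,\qquad
J(\mathcal N_q-\mathcal N_0)J\equiv\tfrac12q|_{\partial\Omega}.
$$

Apply Lemma 5.2 to these three families in order. The hypothesis holds for the first by density. Once $s$ is fixed it holds for the second, and once $\gamma$ is also fixed it holds for the third. It thus suffices to treat measures supported on a compact subset of $\Lambda$ on which $s$, $\gamma$ and $q|_{\partial\Omega}$ are fixed.

On that subset, $\sigma\mapsto q$ is continuous and injective, so we regard the measures as laws of $q$. Fix one potential $q_*$ in the subset. Then
$$
|q(x)-q_*(x)|\le C\operatorname{dist}(x,\partial\Omega).\tag{14}
$$
With $B=\Omega$, identity (13) shows that $\nu=(P-P')/w_{G_\Omega}$ is $G_\Omega$-null.

**Step 2: Removing the boundary singularity.** Let $\Omega'$ be a ball containing $\overline\Omega$, and let $H=G_{\Omega'}-G_\Omega$ on $L^2(\Omega)$. This operator is HS, and it is nonnegative by the Dirichlet principle.

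If $z\perp\mathcal H$, then $E*z$ vanishes outside $\overline\Omega$. It therefore solves both Dirichlet problems, so $Hz=0$. Since $H$ is self-adjoint, $H=\Pi H\Pi$.

Let $H_n$ be the finite-rank spectral truncations of $H$. The eigenfunctions are harmonic, so the mean value property gives $H_n(x,x)\uparrow H(x,x)$ in $\Omega$. The maximum principle gives $H(x,x)\le C/\operatorname{dist}(x,\partial\Omega)$. By (14),
$$
\operatorname{tr}\big(H_n(q-q_*)\big)\longrightarrow\int_\Omega H(x,x)(q-q_*)\,dx\tag{15}
$$
uniformly in $q$, and the limit is bounded.

Choose an admissible Green function $G_*$ near $\overline\Omega$, as provided by Theorem 4.1. The operators
$$
G_n=G_\Omega+H_n+(G_*-G_{\Omega'})
$$
converge to $G_*$ in HS norm. By Theorem 3.1, for large $n$ the measure
$$
\exp\Big(-\operatorname{tr}\big(H_n(q-q_*)\big)-\operatorname{tr}\big((G_*-G_{\Omega'})q\big)\Big)\,\nu
$$
is $G_n$-null. Here we have multiplied by the constant $e^{\operatorname{tr}(H_nq_*)}$. By (15) and (S), the product of $\nu$ with a bounded, strictly positive function is $G_*$-null. Theorem 4.1 gives $\nu=0$. ∎

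## 6 Convergence under Progressive Information Enrichment

Let $(f_i,g_i)_{i\ge1}$ be dense in a nonempty open subset of $\mathcal X$, and write $\phi_i=\phi_{f_i,g_i}$. For a data-generating distribution $P_{\rm DG}$, set $P_{{\rm obs},i}=P_{\rm DG}\circ\phi_i^{-1}$ and
$$
\mathbb P_k=\{P:\ P\circ\phi_i^{-1}=P_{{\rm obs},i}\text{ for }i\le k\}.
$$
Starting from $P^0$, iDCI cycles through $i=1,\ldots,k$ and updates
$$
dP^n=\Big(\frac{dP_{{\rm obs},i}}{d(P^{n-1}\circ\phi_i^{-1})}\circ\phi_i\Big)\,dP^{n-1}.
$$
Its target $P_k^\infty$ is the minimizer of $D_{\rm KL}(\,\cdot\,\|P^0)$ over $\mathbb P_k$. The revised version of [3] proves convergence to this target under an additional entropy condition. We avoid that condition by treating the iterates and the target separately.

Let $W_1$ denote the Wasserstein distance, using any fixed compatible metric on $\Lambda$.

**Theorem 6.1 (Recovery without a copula transformation).** *Let $\Lambda$ be as in (M1), (M2) or (M3).*

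1. *For every $\epsilon>0$ there are $k_\epsilon$ and $\delta>0$ such that any two probability measures on $\Lambda$ satisfy*
$$
\max_{i\le k_\epsilon}W_1(P\circ\phi_i^{-1},P'\circ\phi_i^{-1})\le\delta\quad\Longrightarrow\quad W_1(P,P')\le\epsilon .
$$

2. *If $D_{\rm KL}(P_{\rm DG}\|P^0)<\infty$ and $k\ge k_\epsilon$, then the iDCI iterates are well defined and $\limsup_nW_1(P^n,P_{\rm DG})\le\epsilon$.*

3. *If $D_{\rm KL}(P_{\rm DG}\|P^0)<\infty$, then, with $\phi^{(k)}=(\phi_1,\ldots,\phi_k)$,*
$$
D_{\rm KL}\big(P_{\rm DG}\circ(\phi^{(k)})^{-1}\,\big\|\,P_k^\infty\circ(\phi^{(k)})^{-1}\big)\le D_{\rm KL}(P_{\rm DG}\|P_k^\infty)\longrightarrow0\qquad\text{as }k\to\infty .
$$

When the joint densities exist, the left side in part 3 is the copula divergence identified in [4].

*Proof.* Each $\phi_{f,g}$ is continuous on $\Lambda$. This is Lemma 5.1 for potentials, and it follows from the energy estimate for conductivities. By continuity in $(f,g)$ and Theorem 2.1, the marginals under the $\phi_i$ determine a measure.

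If part 1 failed, there would be pairs of measures at distance greater than $\epsilon$ whose first $k$ marginals differ by at most $1/k$. A weakly convergent subsequence would yield two distinct measures with all the same marginals, which is impossible.

For part 2, finiteness of $D_{\rm KL}(P_{\rm DG}\|P^{n-1})$ ensures that the next update exists. The chain rule gives
$$
D_{\rm KL}(P_{\rm DG}\|P^{n-1})=D_{\rm KL}(P_{\rm DG}\|P^n)+D_{\rm KL}(P^n\|P^{n-1}).
$$
The last terms are thus summable. By Pinsker's inequality, the total variation distance between consecutive iterates tends to zero. Each constraint holds exactly once per cycle, so all $k$ marginals converge to the observed ones. Part 1 now applies.

For part 3, we use Csiszár's results [25, Theorems 2.1 and 2.2]. On a convex, variation-closed set containing a measure of finite divergence from $P^0$, a minimizer $P^*$ exists, and every $Q$ in the set satisfies
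$$
D_{\rm KL}(Q\|P^0)\ge D_{\rm KL}(Q\|P^*)+D_{\rm KL}(P^*\|P^0).
$$
The numbers $t_k=D_{\rm KL}(P_k^\infty\|P^0)$ increase to a limit $t\le D_{\rm KL}(P_{\rm DG}\|P^0)$. Hence
$$
D_{\rm KL}(P_l^\infty\|P_k^\infty)\le t-t_k\qquad\text{for }l\ge k.
$$
So $(P_l^\infty)$ is Cauchy in total variation. Its limit satisfies every constraint and therefore equals $P_{\rm DG}$. Lower semicontinuity gives $D_{\rm KL}(P_{\rm DG}\|P_k^\infty)\le t-t_k\to0$. The remaining inequality is the data-processing inequality. ∎

The finite design in part 1 depends only on $\Lambda$, the experiment sequence and $\epsilon$. Its tolerance $\delta$ also accommodates empirical marginals and small sensor errors.

## 7 Conclusions and Future Work

For the conductivity and Schrödinger equations in the physical dimensions, the law of a random coefficient is determined even if each specimen supplies only one number. The copula discrepancy of [4] disappears as asynchronous experiments accumulate. Example 2.2 shows that this conclusion does not follow from injectivity of the forward map and can fail in a finite network model.

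Several questions remain open. Theorem 6.1 gives no rate, so the cost of forgoing paired measurements is not yet quantified. Our limiting arguments require a uniform bound on the coefficients, which excludes untruncated lognormal fields. They also require $d\le3$, since in higher dimensions the determinant has further divergences that are nonlinear in $q$. Theorem 3.1 uses sensors that vary independently of the load, and we do not know whether the energies $\langle\mathcal N_\lambda f,f\rangle$ alone suffice. Finally, extending the result to elastic structures such as the one in [4] would require determinant asymptotics for elliptic systems.

## References

1. T. Butler, J. Jakeman, T. Wildey, Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems, *SIAM J. Sci. Comput.* 40 (2018).
2. O. D. Akyildiz, M. Girolami, A. M. Stuart, A. Vadeboncoeur, Efficient prior calibration from indirect data, arXiv:2405.17955.
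3. T. Jiang, T. Butler, T. Wildey, T. Kutta, H. Wang, Iterative data-consistent inversion with multiple push-forward constraints, *Int. J. Uncertain. Quantif.* 16(3) (2026); revised version, arXiv:2603.00033.
4. T. Butler, T. Jiang, J. Silva, H. Hakula, T. Wildey, Copula transformations for data-consistent inversion, arXiv:2609.02832.
5. J. Sylvester, G. Uhlmann, A global uniqueness theorem for an inverse boundary value problem, *Ann. of Math.* 125 (1987).
6. A. Nachman, Global uniqueness for a two-dimensional inverse boundary value problem, *Ann. of Math.* 143 (1996).
7. A. L. Bukhgeim, Recovering a potential from Cauchy data in the two-dimensional case, *J. Inverse Ill-Posed Probl.* 16 (2008).
8. H. Ammari, G. Uhlmann, Reconstruction of the potential from partial Cauchy data for the Schrödinger equation, *Indiana Univ. Math. J.* 53 (2004).
9. C. I. Cârstea, A note on several inverse problems with generally random coefficients, arXiv:2605.20004.
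10. Z. Sun, Y. Lin, Inverse scattering for three-dimensional random obstacles with multi-frequency data, arXiv:2607.13473.
11. P. Caro, T. Helin, M. Lassas, Inverse scattering for a random potential, arXiv:1605.08710.
12. G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria, Analytic inverse problems with finitely many random measurements, arXiv:2608.14324.
13. Inverse problems with a single random measurement, arXiv:2612.13517.
14. A. Nachman, Reconstructions from boundary measurements, *Ann. of Math.* 128 (1988).
15. R. G. Novikov, Multidimensional inverse spectral problem for the equation $-\Delta\psi+(v(x)-Eu(x))\psi=0$, *Funct. Anal. Appl.* 22 (1988).
16. M. Kac, On the average number of real roots of a random algebraic equation, *Bull. Amer. Math. Soc.* 49 (1943).
17. J. A. Cuesta-Albertos, R. Fraiman, T. Ransford, A sharp form of the Cramér–Wold theorem, *J. Theoret. Probab.* 20 (2007).
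18. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, 2005.
19. F. Gesztesy, M. Mitrea, M. Zinchenko, Variations on a theme of Jost and Pais, *J. Funct. Anal.* 253 (2007).
20. R. G. Novikov, M. Santacesaria, Global uniqueness and reconstruction for the multi-channel Gel'fand–Calderón inverse problem in two dimensions, arXiv:1012.4667.
21. L. D. Faddeev, Growing solutions of the Schrödinger equation, *Dokl. Akad. Nauk SSSR* 165 (1965).
22. D. Dos Santos Ferreira, C. Kenig, M. Salo, G. Uhlmann, Limiting Carleman weights and anisotropic inverse problems, *Invent. Math.* 178 (2009).
23. J. Sylvester, G. Uhlmann, Inverse boundary value problems at the boundary—continuous dependence, *Comm. Pure Appl. Math.* 41 (1988).
24. L. Boutet de Monvel, Boundary problems for pseudo-differential operators, *Acta Math.* 126 (1971).
25. I. Csiszár, $I$-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* 3 (1975).
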